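\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}

\title{Cubic Convergence of Feature Weighted Mean Shift\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Blurring Mean Shift (WBMS) clusters data by repeated local averaging
while it learns a weight $w_l$ for each feature. Chakraborty, Paul and Das
showed that it collapses a Gaussian cluster at a cubic order, with asymptotic
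constant $2w_l/h$ along feature $l$, where $h$ is the bandwidth. We give a
simpler proof of the full statement. One integration by parts expresses the new
spread of the cluster as a bounded multiple of the spread just lost. Solving
this identity shows that the cluster stays Gaussian, summing it shows that the
cluster collapses, and the limiting weights and the rate follow by
substitution. The proof needs no conditional density, no advance proof that the
weights converge, no fixed point equation and no case distinction. The same
integration by parts also handles clusters with an arbitrary dispersion matrix.
\end{abstract}

\section{Introduction}
Blurring Mean Shift (BMS) repeatedly replaces every point of a data cloud by a
kernel average of the current cloud \citep{fukunaga,cheng}. Much of its appeal
is its speed. \citet{carreira} found that a Gaussian population stays Gaussian
under a Gaussian kernel, and that its standard deviations tend to zero at a
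cubic order. \citet[Section 4]{chen} derives the underlying recursion by
completing a square and bounds it by a geometric sequence. The shortest account
we know is that of \citet[Section 3.4]{yamasaki}, who state the value of the
Gaussian integral and iterate it. A continuous-time counterpart appears in
\citet[Lemma E.10]{smart}. In all these calculations the kernel is fixed.

To cope with noisy features, \citet{cpd} introduced Weighted Blurring Mean Shift
(WBMS), whose kernel depends on feature weights that are learned during the
iteration. Their main result (Theorem 5 there, together with Theorem 4, on which
it rests) extends cubic convergence to this algorithm and identifies the
asymptotic constant. The added difficulty is feedback: the weights move the
cloud, and the cloud determines the weights. Their proof, the only one we know
for WBMS, first computes a conditional density. It then argues that the cloud
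and the weights have limits, and finally identifies these limits, treating zero
and positive limiting weights separately.

This note replaces those steps by one identity. Its contents are as follows.
\begin{itemize}
\item Section~\ref{rate} gives a self-contained proof of the main theorem,
including the normality of the iterates, the limiting weights and the exact
constant. For completeness, Section~\ref{guarantee} records why the
finite-sample algorithm stops.
\item Section~\ref{discussion} compares the proof with the earlier ones.
\item Appendix~\ref{correlated}, which the main proof does not use, extends the
theorem to correlated features.
\end{itemize}

\subsubsection*{A Motivating Example}
Take one feature, bandwidth $h=2$ and a standard normal cluster. Our identity
for the standard deviation $s_t$ after $t$ steps is
\[
s_{t+1}=s_t^2\,(s_t-s_{t+1}),
\]
which generates $1,\frac12,\frac1{10},\frac1{1010},\dots$. Since $s_t\le1$, each
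new term is at most the drop that produced it. The drops add up to at most $1$,
so $s_t\to0$. Then $s_{t+1}/s_t^3=1/(1+s_t^2)\to1$. With several features, the
right side of the identity is multiplied by a weight in $(0,1]$. This cannot
spoil the summation, however the weight varies with $t$.

\section{Weighted Blurring Mean Shift}
We recall the algorithm and its population version from \citet{cpd}. Fix
$h,\lambda>0$, and write $\|\bu\|_{\bw}^2=\sum_{l=1}^p w_lu_l^2$ for a weight
vector $\bw$. As in their rate analysis, the kernel at step $t$ is
\[
K_t(\bu)=\exp\{-\|\bu\|^2_{\bw^{(t)}}/h\}.
\]

\subsection{Formulation}
Starting from data $\by_1^{(0)},\dots,\by_n^{(0)}\in\Real^p$, WBMS iterates
\begin{equation}\label{sample}
\by_i^{(t+1)}=
\frac{\sum_j K_t(\by_i^{(t)}-\by_j^{(t)})\,\by_j^{(t)}}
     {\sum_j K_t(\by_i^{(t)}-\by_j^{(t)})},
\qquad
w_l^{(t)}\propto
\exp\Big\{-\frac1{n\lambda}\sum_i\big(y_{il}^{(0)}-y_{il}^{(t)}\big)^2\Big\},
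\end{equation}
with the weights normalized to sum to one.

In the population version, the cloud is a random vector
$\bx_t=(x_1^{(t)},\dots,x_p^{(t)})$ and averages become expectations. For a
fixed $\bu\in\Real^p$, and with $\by$ distributed as $\bx_t$, put
\[
m_t(\bu)=\frac{E[\by\,K_t(\bu-\by)]}{E[K_t(\bu-\by)]}.
\]
The iteration is
\begin{equation}\label{population}
\bx_{t+1}=m_t(\bx_t),
\qquad
w_l^{(t)}=\frac{\exp\{-E(x_l^{(0)}-x_l^{(t)})^2/\lambda\}}
{\sum_{k=1}^p\exp\{-E(x_k^{(0)}-x_k^{(t)})^2/\lambda\}}.
\end{equation}
In particular, $0<w_l^{(t)}\le1$ whenever $\bx_0$ and $\bx_t$ have finite second
moments.

\subsection{Integration by Parts}
Our only tool is the classical identity of \citet{stein}. Let
$\by\sim\mathcal N_p(\mathbf0,\diag(s_1^2,\dots,s_p^2))$ with all $s_l>0$, and
let $f$ be smooth and bounded with bounded gradient. Then
\begin{equation}\label{parts}
E[y_l f(\by)]=s_l^2\,E[\partial_l f(\by)].
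\end{equation}
Indeed, the density $q$ of $\by$ satisfies $y_lq=-s_l^2\,\partial_lq$. Multiply
by $f$ and integrate by parts in $y_l$. The boundary terms vanish because $f$ is
bounded.

\section{Theoretical Properties and Convergence Guarantees}
We treat the finite sample first and the Gaussian population second. The two
subsections are independent.

\subsection{Convergence Guarantee}\label{guarantee}
The algorithm stops when the diameter
$d_t=\max_{i,j}\|\by_i^{(t)}-\by_j^{(t)}\|_2$ changes by less than a given
tolerance. That this happens is Theorem 3 of \citet{cpd}. The reason, that
averaging cannot enlarge a cloud, goes back to \citet{cheng} and holds for any
nonnegative kernel for which the update is defined.

\begin{thm}
Under \eqref{sample}, $|d_{t+1}-d_t|\to0$.
\end{thm}
\begin{proof}
Write $\by_i^{(t+1)}=\sum_kP_{ik}\by_k^{(t)}$, where $P$ is a stochastic matrix.
Then
$\by_i^{(t+1)}-\by_j^{(t+1)}=\sum_{k,m}P_{ik}P_{jm}(\by_k^{(t)}-\by_m^{(t)})$.
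Hence $0\le d_{t+1}\le d_t$, and $d_t$ converges.
\end{proof}

\subsection{Convergence Rate}\label{rate}
We now come to the main theorem. It comprises Theorems 4 and 5 of \citet{cpd} and
their formula for the limiting weights.

\begin{thm}\label{main}
Let $\bx_0\sim\mathcal N_p(\mathbf0,\diag(\sigma_1^2,\dots,\sigma_p^2))$ with
all $\sigma_l>0$, and let $\bx_t$ and $\bw^{(t)}$ follow \eqref{population}.
\begin{enumerate}
\item[(a)] For every $t$,
$\bx_t\sim\mathcal N_p(\mathbf0,\diag((s_1^{(t)})^2,\dots,(s_p^{(t)})^2))$,
where $s_l^{(0)}=\sigma_l$ and
\begin{equation}\label{recursion}
s_l^{(t+1)}=\Big(1+\frac{h}{2w_l^{(t)}}\,(s_l^{(t)})^{-2}\Big)^{-1}s_l^{(t)}.
\end{equation}
\item[(b)] For every $l$, $s_l^{(t)}\to0$ and
$w_l^{(t)}\to w_l:=e^{-\sigma_l^2/\lambda}\big/\sum_ke^{-\sigma_k^2/\lambda}$.
\item[(c)] For every $l$, $s_l^{(t+1)}/(s_l^{(t)})^3\to2w_l/h>0$. Thus the order
of convergence is exactly three, and the asymptotic rate is $2w_l/h$.
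\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $z_l=x_l^{(0)}/\sigma_l$, so that $z_1,\dots,z_p$ are independent
standard normals. We show by induction on $t$ that $x_l^{(t)}=s_l^{(t)}z_l$ for
all $l$, with constants $0<s_l^{(t)}\le\sigma_l$. This holds at $t=0$. Assume it
at step $t$, fix $l$, and abbreviate $s_t=s_l^{(t)}$ and
$a_t=2w_l^{(t)}/h\in(0,2/h]$. By \eqref{parts} with $f(\by)=K_t(\bu-\by)$,
\[
E[y_l\,K_t(\bu-\by)]=a_ts_t^2\,E[(u_l-y_l)\,K_t(\bu-\by)].
\]
Divide by $E[K_t(\bu-\by)]$ and then evaluate at $\bu=\bx_t$:
\begin{equation}\label{key}
\boxed{\;x_l^{(t+1)}=a_ts_t^2\,\big(x_l^{(t)}-x_l^{(t+1)}\big).\;}
\end{equation}
So $x_l^{(t+1)}$ is $x_l^{(t)}$ times the constant
$a_ts_t^2/(1+a_ts_t^2)\in(0,1)$. This completes the induction and gives
\eqref{recursion}.

(b) Comparing coefficients of $z_l$ in \eqref{key},
\[
s_{t+1}=a_ts_t^2\,(s_t-s_{t+1})\le\frac{2\sigma_l^2}{h}\,(s_t-s_{t+1}).
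\]
The right side telescopes, so $\sum_{t\ge1}s_t\le2\sigma_l^3/h$ and $s_t\to0$.
Therefore $E(x_l^{(0)}-x_l^{(t)})^2=(\sigma_l-s_t)^2\to\sigma_l^2$ for each $l$,
and \eqref{population} gives $w_l^{(t)}\to w_l$.

(c) By (a) and (b), $s_{t+1}/s_t^3=a_t/(1+a_ts_t^2)\to2w_l/h$.
\end{proof}

\paragraph{A misprint.}
Equation (6) in the arXiv version of \citet{cpd} has $(s_l^{(t)})^{2}$ where
\eqref{recursion} has $(s_l^{(t)})^{-2}$. In our motivating example, the printed
formula would read $s_{t+1}=s_t/(1+s_t^2)$, which converges only sublinearly.
The conditional mean computed there, and the last display in the proof of their
Theorem 5, both agree with \eqref{recursion}, so this is the intended formula.

\section{Discussions}\label{discussion}
The recursion \eqref{recursion} for a fixed kernel, and the induction through
Gaussian laws, are due to \citet{carreira}. The weighted theorem is due to
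\citet{cpd}. That the mean shift arises from differentiating the kernel was the
starting point of \citet{fukunaga}, and \eqref{parts} moves that derivative onto
the density. Our contribution is to write the update in the implicit form
\eqref{key} and to draw the whole theorem from it. Table~\ref{comparison} shows
what this saves.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.13\textwidth}p{0.47\textwidth}p{0.29\textwidth}}
\hline
Step & \citet{cpd} & This note\\
\hline
Normality & Form the conditional density, complete the square and identify the
mean & Integrate by parts once to get \eqref{key}\\
Existence of limits & Monotone convergence of the spreads, then convergence of
the laws, the displacements and the weights & Not needed as a step\\
Collapse & Separate the cases $w_l=0$ and $w_l>0$, and solve a fixed point
equation & Sum the same identity\\
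Limiting weights & Pass to the limit in distribution a second time &
Let $s_t\to0$ in $(\sigma_l-s_t)^2$\\
\hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{main}. Both end by dividing by $s_t^3$.}
\label{comparison}
\end{table}

Removing the second step also removes a gap. The original argument infers
convergence of $E(x_l^{(0)}-x_l^{(t)})^2$ from convergence of $\bx_t$ in
distribution. That inference needs information about the joint law of $\bx_0$
and $\bx_t$, as the sequence $(-1)^t\bx_0$ shows. Identity \eqref{key} relates
the random variables themselves, so it carries this information.

The fixed-kernel proofs are already short, and the gain over them is smaller.
They evaluate a ratio of Gaussian integrals and then study the resulting map.
\citet{chen} does the latter with a uniform contraction factor, which is the
closest precedent for our step (b). Here neither integral in $m_t$ is evaluated,
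and the one line that replaces this calculation is already in telescoping form.
Adaptive weights, which those proofs do not cover, cost only the bound
$w_l^{(t)}\le1$ and one substitution.

Like the original, Theorem~\ref{main} concerns one Gaussian cluster at the
population level. It makes no claim about finite samples or mixtures.

\appendix
\section{Correlated Features}\label{correlated}
For BMS, a rotation makes the dispersion matrix diagonal at no cost. For WBMS,
diagonality is a real restriction, because $W_t=\diag(\bw^{(t)})$ changes with
$t$ and need not commute with the dispersion matrix. The integration by parts is
unaffected. For the collapse we use a contraction bound in the manner of
\citet{chen}.

\begin{thm}
Let $\bx_0\sim\mathcal N_p(\mathbf0,\Sigma)$, where $\Sigma$ has rank $r\ge1$,
and let $\bx_t$ and $\bw^{(t)}$ follow \eqref{population}. Then
$\bx_t\sim\mathcal N_p(\mathbf0,\Sigma_t)$, where $\Sigma_t$ has rank $r$ and
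$\Sigma_t\to0$, and $w_l^{(t)}\to w_l\propto e^{-\Sigma_{ll}/\lambda}$. Moreover,
let $W=\diag(\bw)$, and let $\tau_1^{(t)}\ge\dots\ge\tau_r^{(t)}$ be the square
roots of the positive eigenvalues of $W^{1/2}\Sigma_tW^{1/2}$. Then
\[
\tau_k^{(t+1)}/(\tau_k^{(t)})^3\to2/h\qquad(k=1,\dots,r).
\]
\end{thm}

\begin{proof}
Write $\bx_0=S_0\bz$, with $\bz\sim\mathcal N_r(\mathbf0,I)$ and $S_0$ a
$p\times r$ matrix of rank $r$. Suppose that $\bx_t=S_t\bz$ with $S_t$ of rank
$r$. Then $G_t=\frac2hS_t^\top W_tS_t$ is positive definite. For fixed
$\bv\in\Real^r$, the function $f(\bz)=K_t(S_t\bv-S_t\bz)$ has gradient
$G_t(\bv-\bz)f(\bz)$. By \eqref{parts}, the vector
$\bb=E[\bz f(\bz)]/E[f(\bz)]$ satisfies
\[
\bb=G_t(\bv-\bb).
\]
Since $m_t(S_t\bv)=S_t\bb$, we get $\bx_{t+1}=S_{t+1}\bz$, where
$S_{t+1}=S_t(I+G_t)^{-1}G_t$ again has rank $r$. By induction, $\bx_t$ is
centered normal with $\Sigma_t=S_tS_t^\top$ for all $t$.

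In operator norm, $\|(I+G_t)^{-1}G_t\|=\|G_t\|/(1+\|G_t\|)<1$. Hence
$\|S_t\|\le\|S_0\|$, so $\|G_t\|\le g:=2\|S_0\|^2/h$, and therefore
$\|S_{t+1}\|\le\frac g{1+g}\|S_t\|$. Thus $S_t\to0$. Now
$E(x_l^{(0)}-x_l^{(t)})^2$ is the squared length of row $l$ of $S_0-S_t$, so it
tends to $\Sigma_{ll}$. This gives $W_t\to W$.

Let $\gamma_t$ be the $k$-th largest eigenvalue of $G_t$, so that
$\gamma_t\to0$. Since $\gamma\mapsto\gamma^3/(1+\gamma)^2$ is increasing on
$(0,\infty)$, the matrix
\[
\tfrac2hS_{t+1}^\top W_tS_{t+1}=G_t^3(I+G_t)^{-2}
\]
has $k$-th largest eigenvalue $\gamma_t^3/(1+\gamma_t)^2$. As $W$ is positive
definite, $(1-\epsilon_t)W\preceq W_t\preceq(1+\epsilon_t)W$ for some
$\epsilon_t\to0$. By the min-max principle, the $k$-th largest eigenvalue of a
symmetric matrix is monotone in the semidefinite order $\preceq$. The $k$-th
largest eigenvalue of $S_t^\top WS_t$ is $(\tau_k^{(t)})^2$, so
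\[
\tfrac2h(\tau_k^{(t)})^2=(1+o(1))\,\gamma_t,
\qquad
\tfrac2h(\tau_k^{(t+1)})^2=(1+o(1))\,\gamma_t^3.
\]
Divide the second relation by the cube of the first and take square roots.
\end{proof}

For diagonal $\Sigma$, the $\tau_k^{(t)}$ are the numbers
$\sqrt{w_l}\,s_l^{(t)}$ in decreasing order, in agreement with
Theorem~\ref{main}(c). For general $\Sigma$ the featurewise constant $2w_l/h$ can
fail. If all $p$ features equal the same normal variable, then $w_l^{(t)}=1/p$
and $G_t=2(s_l^{(t)})^2/h$, so the constant is $2/h$ rather than $2/(ph)$.

\end{document}
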